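# Thermodynamically Optimal Measurement of Many-Body Systems through Local Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal transport allows a memory to read a system of any size with bounded finite-time dissipation, by means of transitions that respond to the entire system. We study the cost when each transition of a finite Markov jump memory depends on at most $k$ of the $n$ sites of a static classical system. For arbitrary correlations among the sites and any initially uncorrelated memory, we prove a sharp bound on the information gain in terms of net probability currents. At fixed $k$, local dimension, operation time and mobility per site, an extensive information gain therefore requires extensive dissipation. For independent sites, we determine the least integrated current for every amount of information to within one unit. For complete readout of independent sites, or of a zero-field Ising model on a tree, we obtain the exact minimum dissipation at fixed mobility or activity for all $n$ and $k$, with no cap on individual rates. The main proof uses a potential built from polynomial interpolation.

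## I. Introduction

A memory that acquires mutual information $I$ pays a thermodynamic cost of at least $I$ [1]. In finite time there is an additional cost, which is bounded by speed limits [2] and characterized by optimal transport [3–5]. Nagase and Sagawa [6] minimized this cost over all final distributions that carry a given amount of information. For a memory prepared in a single state, their bound at fixed mobility is

$$
\Sigma^Y_\tau\ \ge\ I+\frac{\mathcal W_{p^X}(I)^2}{\tau\langle m\rangle_\tau}. \tag{1}
$$

Here $\tau$ is the operation time, $\langle m\rangle_\tau$ is the time-averaged mobility, and $\mathcal W_{p^X}(I)$ is the least Wasserstein distance compatible with $I$.

The bound (1) is achievable, and $\mathcal W_{p^X}(I)<1$ for every system. Thus the finite-time cost of reading $n$ spins stays bounded as $n\to\infty$. The optimal memory records the whole configuration in a single transition, whose rate depends on every spin. This raises a question: what is the optimum if each transition can sense only $k$ spins? The Wasserstein distance cannot decide this, because on a fully connected memory it is at most one, however the rates depend on the spins.

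In this paper we show that, for any distribution of $n$ spins and any memory of this kind,

$$
\Sigma^Y_\tau\ \ge\ I+\frac{1}{\tau\langle m\rangle_\tau}\left[\frac nk\,h^{-1}\!\left(\frac In\right)\right]^2, \tag{2}
$$

where $h^{-1}$ is the inverse of the binary entropy on $[0,1/2]$. This follows from a sharp inequality between information and net currents, valid for any finite local dimension. For independent sites we also solve the problem at every $I$, to within one unit of integrated current. The answer is governed by the concave envelope of the function found in Ref. [6]. For complete readout of independent sites and of a class of correlated binary systems, we obtain the exact optimum.

Several works address neighboring questions. Rolandi, Abiuso and Perarnau-Llobet [7] found that collective protocols can make dissipation subextensive under slow driving, and compared specific interaction models. Speed limits for networks of subsystems were derived in Ref. [8], tradeoffs between the costs of subsystems in Ref. [9], and a speed limit for Fisher information in Langevin measurements in Ref. [10]. To our knowledge, none of these bounds the information per unit current in terms of the number of sensed sites.

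The closest mathematical results concern sequential algorithms. Merhav and Weissman [11] bounded the prediction error of any adaptive scan of a random field in terms of its entropy, with equality for suitable autoregressive fields. Samei *et al.* [12] proved a related counting bound for teaching sets by linear algebra. The physical analogue of such results is a bound on the number of jumps. That does not bound the dissipation, because a memory near equilibrium can jump many times with almost no net current. Controlling the net current is the main step of this paper.

Section II gives the setup. Section III states the main theorem, the protocol that achieves it, and the resulting speed limits. Section IV treats two examples, and Section V discusses the scope of the results. The proofs are in the Appendices.

## II. Setup

### A. Stochastic thermodynamics

The measured system $X$ has $n$ sites with $q\ge2$ states each. Its configuration $x\in\mathcal X=\{0,\dots,q-1\}^n$ has an arbitrary distribution $p^X$ and does not change during the measurement. The memory $Y$ has a finite state space $\mathcal Y$ of any size. We write $p_t(x,y)$ for the joint distribution and assume $p_0(x,y)=p^X(x)p_0^Y(y)$.

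The memory moves through finitely many channels. A channel $e$ joins two states $e^-,e^+\in\mathcal Y$ and has forward and backward rates $R^\pm_{e,t}(x)\ge0$. Several channels may join the same pair of states. The fluxes, current and thermodynamic force are

$$
A^\pm_{e,t}(x)=R^\pm_{e,t}(x)\,p_t(x,e^\mp),\qquad J=A^+-A^-,\qquad F=\ln\frac{A^+}{A^-},
$$

and the master equation is

$$
\frac{d}{dt}p_t(x,y)=\sum_{e:\,e^+=y}J_{e,t}(x)-\sum_{e:\,e^-=y}J_{e,t}(x). \tag{3}
$$

We require that the fluxes be integrable on $[0,\tau]$, and that $p_t$ be absolutely continuous and satisfy Eq. (3) almost everywhere. The rates themselves need not be bounded, as is also the case for the exactly optimal protocols of Ref. [6].

We denote Shannon entropy in nats by $S$, and the information gain by $I_\tau=S(p^X)-S(X|Y_\tau)$. Under local detailed balance, the entropy production and the thermodynamic cost of the memory are [1,6]

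$$
\Sigma^{XY}_\tau=\int_0^\tau\sum_{e,x}JF\,dt,\qquad \Sigma^Y_\tau=I_\tau+\Sigma^{XY}_\tau .
$$

The timescale is fixed by either the mobility or the activity,

$$
\langle m\rangle_\tau=\frac1\tau\int_0^\tau\sum_{e,x}\frac JF\,dt,\qquad
\langle a\rangle_\tau=\frac1\tau\int_0^\tau\sum_{e,x}(A^++A^-)\,dt,
$$

where $J/F$ is understood as the logarithmic mean of $A^+$ and $A^-$.

### B. Local couplings and speed limit

Each channel has a *sensing set* $\Lambda_e\subseteq\{1,\dots,n\}$, and its rates depend on $x$ only through the sites in $\Lambda_e$. A measurement is *$k$-local* if $|\Lambda_e|\le k$ for all $e$, where $1\le k\le n$.

The sensed sites need not be close in space, and the internal structure of the memory is unrestricted. The memory may therefore choose what to sense next from what it has already recorded. Parallel channels allow sums of $k$-local rates, as well as sensing sets that change in time.

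We define the integrated current of a channel, its total, and the part that senses site $i$:

$$
\mathcal L[e]=\int_0^\tau\sum_x|J_{e,t}(x)|\,dt,\qquad
\mathcal L=\sum_e\mathcal L[e],\qquad
\ell_i=\sum_{e:\,i\in\Lambda_e}\mathcal L[e].
$$

A $k$-local measurement satisfies $\sum_i\ell_i\le k\mathcal L$.

The integrated current obeys the known speed limit [4–6]

$$
\Sigma^{XY}_\tau\ \ge\ \mathcal L\,f\!\left(\frac{\mathcal L}{D\tau}\right), \tag{4}
$$

with $f(s)=s$ for $D=\langle m\rangle_\tau$ and $f(s)=2\tanh^{-1}s$ for $D=\langle a\rangle_\tau$. The first case is the Cauchy–Schwarz inequality. The second is Jensen's inequality applied to $JF=2J\tanh^{-1}[J/(A^++A^-)]$.

The usual next step is to bound $\mathcal L$ from below by the Wasserstein distance. We instead study

$$
\mathcal L^{\min}_k(I)=\inf\{\mathcal L:\ \text{$k$-local measurements with } I_\tau\ge I\},
$$

where $0\le I\le S(p^X)$ and both the memory and the protocol are optimized.

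## III. Fundamental bound for local measurement

### A. Main theorem

Let

$$
\eta(\ell)=\begin{cases}-\ell\ln\ell-(1-\ell)\ln(1-\ell)+\ell\ln(q-1),&0\le\ell\le1-1/q,\\ \ln q,&\ell>1-1/q.\end{cases}
$$

This is the concave, nondecreasing function that appears in Fano's inequality.

**Theorem 1.** *For any $p^X$ and any measurement in the setup of Sec. II,*

$$
I_\tau\ \le\ \sum_{i=1}^n\eta(\ell_i). \tag{5}
$$

*In particular, every $k$-local measurement satisfies*

$$
I_\tau\ \le\ n\,\eta\!\left(\frac{k\mathcal L}{n}\right). \tag{6}
$$

*For any $k$ and any prescribed $\ell_1,\dots,\ell_n\in[0,1-1/q]$, there are a distribution $p^X$ and a $k$-local measurement that attain equality in (5) and have $\mathcal L<\frac1k\sum_i\ell_i+1$.*

For fixed $k$ and $q$, a bounded integrated current thus yields only $O(\ln n)$ nats, however large the memory is. Since the correlations are arbitrary, the "sites" can be any $n$ observables of a system, each with at most $q$ values, including overlapping ones.

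The difficulty in the proof is that the currents are not local even though the rates are: $J_{e,t}(x)$ depends on all sites through $p_t$. We handle this with a potential. For each memory state, list the configurations in descending order of posterior probability. Charge each configuration the least degree of a polynomial that separates it from its predecessors. The mean charge cannot decrease when posteriors are mixed, while revealing $k$ sites changes each individual charge by at most $k$. These two facts bound the decrease of the mean charge by $k\mathcal L$. Appendix A gives the argument, with a weighted degree that can be compared with entropy.

### B. The protocol that achieves the bound

Suppose that we wish to record $z=(\phi_1(x_1),\dots,\phi_n(x_n))$, where each $\phi_i$ may merge some states of site $i$. Let $\mathcal Z$ be the set of such strings, and let $Z$ be the random string obtained from $X$.

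Choose a *predictor*, that is, a guess $\hat z_i(z_1,\dots,z_{i-1})$ for each site. Call $i$ a *miss* of $z$ if the guess is wrong, and let $N(z)$ be the number of misses. Let $z^{[r]}$ be the string that agrees with $z$ up to and including its $r$th miss and follows the predictor afterward. Thus $z^{[0]}$ has no misses, and $z^{[r]}=z$ for $r\ge N(z)$.

The memory has state space $\mathcal Z$ and starts from $z^{[0]}$. It is built and driven as follows.

1. A state $y$ has level $l=\lceil N(y)/k\rceil$. If $l\ge1$, a channel leads to $y$ from its parent $y^{[k(l-1)]}$.
2. This channel senses the misses of $y$ that follow the first $k(l-1)$. There are at most $k$ of them. The channel is open if $z$ agrees with $y$ on these sites. Otherwise both of its rates vanish.
3. The channels are run one at a time, in increasing order of level. Within a level the order is lexicographic, with the predicted letter ranked last at each site.

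Let the channel to $y$ run for a time $\tau_y>0$, with $\sum_y\tau_y=\tau$, and let $s\in(0,1)$ be the elapsed fraction of this time. For a constant $F>0$, its rates when open are

$$
R^+=\frac{1}{\tau_y(1-s)(1-e^{-F})},\qquad R^-=\frac{1}{\tau_y\,s\,(e^F-1)}. \tag{7}
$$

**Proposition 1.** *This $k$-local measurement ends with $Y_\tau=Z$, and*

$$
\mathcal L=\mathbb E\left\lceil\frac{N(Z)}k\right\rceil,\qquad \ell_i=\Pr(i\text{ is a miss of }Z). \tag{8}
$$

*If $\mathcal L>0$, it attains equality in both forms of (4). By the choice of $F$, it realizes any $\langle m\rangle_\tau>0$, or any $\langle a\rangle_\tau>\mathcal L/\tau$.*

The proof is in Appendix B. The ordering of the channels is an instance of Blum's conversion of decision trees of rank $k$ into $k$-decision lists [13]. Driving at constant force is standard [5,6]. For $k=n$, the memory has the star shape used in Ref. [6].

### C. The optimum for a given distribution

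Theorem 1 is sharp over all distributions. We next give stronger results for a fixed $p^X$.

Let $\pi$ be a single-site distribution with probabilities $\pi_1\ge\dots\ge\pi_q$. The bound of Ref. [6] is expressed by the function

$$
I_\pi(w)=S(\pi)-(1-w)S(\tilde\pi_w).
$$

Here $\tilde\pi_w$ is obtained by removing probability $w$ from the least likely states and normalizing, and $I_\pi(w)=S(\pi)$ for $w\ge1-\pi_1$. Let $\hat I_\pi$ be the concave envelope of $I_\pi$ on $w\ge0$. It is piecewise linear (Appendix C).

**Theorem 2.** *Suppose that the sites are independent, with distributions $\pi^{(1)},\dots,\pi^{(n)}$. Then every measurement satisfies*

$$
I_\tau\le\sum_i\hat I_{\pi^{(i)}}(\ell_i). \tag{9}
$$

*Let $\mathcal W^*(I)$ be the minimum of $\sum_iw_i$ over all $w_i\ge0$ with $\sum_i\hat I_{\pi^{(i)}}(w_i)\ge I$. Then, for every $k$ and $0\le I\le S(p^X)$,*

$$
\frac{\mathcal W^*(I)}k\ \le\ \mathcal L^{\min}_k(I)\ \le\ \frac{\mathcal W^*(I)}k+1. \tag{10}
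$$

For complete readout we can remove the additive constant and also treat correlations. Fix any field $\mathbb F$. A function $\mathcal X\to\mathbb F$ has *degree* at most $d$ if it is a sum of functions that each depend on at most $d$ sites. List $\mathcal X$ in descending order of $p^X$, breaking ties in any way. Let $d(x)$ be the least degree of a function that is nonzero at $x$ and vanishes at all earlier configurations.

**Theorem 3.** *For any $p^X$, every $k$-local measurement satisfies*

$$
\mathcal L\ \ge\ \mathbb E\left\lceil\frac{d(X)}k\right\rceil-\frac{S(p^X)-I_\tau}{\ln2}. \tag{11}
$$

*Moreover,*

$$
\mathcal L^{\min}_k\big(S(p^X)\big)=\mathbb E\left\lceil\frac Nk\right\rceil, \tag{12}
$$

*and the protocol of Proposition 1 attains this value, in each of the following cases.*

*(a) The sites are independent, and $N$ counts the sites that differ from a fixed most probable configuration.*

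*(b) The sites are binary, and there are constants $c_i,M_{ij}\in\{0,1\}$ such that the variables $\xi_i=X_i+c_i+\sum_{j<i}M_{ij}X_j \pmod 2$ are independent with $\Pr(\xi_i=1)\le1/2$. Here $N$ counts the indices with $\xi_i=1$.*

For $k=n$, Eq. (12) reduces to $1-\max_xp^X(x)$, the value found in Ref. [6].

### D. Speed limits for fixed mobility and activity

Let $\eta^{-1}$ be the inverse of $\eta$ on $[0,1-1/q]$. Inequality (6) gives $\mathcal L\ge L$, where $L=(n/k)\,\eta^{-1}(I_\tau/n)$. By (4), every $k$-local measurement obeys

$$
\Sigma^Y_\tau\ge I_\tau+\frac{L^2}{\tau\langle m\rangle_\tau},\qquad
\Sigma^Y_\tau\ge I_\tau+2L\tanh^{-1}\frac{L}{\tau\langle a\rangle_\tau}. \tag{13}
$$

For $q=2$, the first inequality is (2). If $I_\tau=n\iota$ and $\langle m\rangle_\tau=nm_0$, the dissipation per site is at least $[\eta^{-1}(\iota)]^2/(k^2\tau m_0)$. Under the same scaling, the finite-time term of (1) is $O(n^{-2})$ per site.

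All our upper bounds on $\mathcal L^{\min}_k$ come from Proposition 1, which saturates (4). They therefore carry over to the dissipation. In particular, in cases (a) and (b) of Theorem 3 with $S(p^X)>0$, the exact minimum cost of complete $k$-local readout is

$$
\min\Sigma^Y_\tau=S(p^X)+\frac{\big(\mathbb E\lceil N/k\rceil\big)^2}{\tau\langle m\rangle_\tau} \tag{14}
$$

at fixed mobility. At fixed activity, the minimum is the second expression in (13) with $I_\tau=S(p^X)$ and $L=\mathbb E\lceil N/k\rceil$, provided that $\tau\langle a\rangle_\tau>L$.

## IV. Examples

### A. Ising model on a tree

Consider a zero-field Ising model on a tree, with couplings $K_b$ on the bonds $b$, in equilibrium at inverse temperature $\beta$. Number the spins so that each follows its parent. The root spin and the indicators of unsatisfied bonds are independent, so case (b) of Theorem 3 applies. For $k=1$, complete readout requires exactly

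$$
\mathcal L^{\min}_1=\frac12+\sum_b\frac{1}{1+e^{2\beta|K_b|}} .
$$

For a ferromagnetic chain, the sum is the mean number of domain walls. No reversible dynamics inside the memory and no adaptive choice of sites can reduce this value. For general $k$, the optimal memory records $k$ misses in each transition.

### B. Interacting and independent detectors

Let $X$ consist of independent unbiased spins. Then $\hat I_\pi(w)=\min(2w,1)\ln2$, and Theorem 2 gives

$$
\frac{I}{2k\ln2}\le\mathcal L^{\min}_k(I)\le\frac{I}{2k\ln2}+1 .
$$

For $I\gg k$, a unit of current that senses $k$ spins thus delivers $2k$ bits. The extra $k$ bits come from the channels that stayed closed.

Compare this with an array of noninteracting detectors $Y_1,Y_2,\dots$, initially independent and each attached to a fixed set of $k$ spins. The sets may overlap. Given $x$, the detectors remain independent. Hence $I_\tau\le\sum_jI(X{:}Y_j)$, and $\mathcal L$ is the sum of their individual integrated currents.

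Regard the spins of one detector as a single site with $2^k$ equally likely states. At each vertex of $\hat I_\pi$,

$$
\hat I_\pi(w)=wk\ln2-(1-w)\ln(1-w)\le(k\ln2+1)\,w,
$$

so the linear bound holds for all $w$. Applying (9) to each detector gives $\mathcal L\ge I_\tau/(k\ln2+1)$.

At equal mobility and as $I/k\to\infty$, every such array therefore dissipates at least $[2k\ln2/(k\ln2+1)]^2$ times as much as the optimal memory. This factor is about $1.35$ for $k=2$ and tends to $4$ for large $k$.

## V. Discussion

We have shown that the bounded finite-time cost found in Ref. [6] relies on transitions that sense many sites at once. If each transition senses at most $k$ sites, an extensive information gain needs an integrated current of order $n/k$, for every distribution and every finite memory. Theorem 1 gives the best general constant. Theorems 2 and 3 give the optimum for independent sites, and for complete readout of a class of correlated systems.

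Our locality condition limits the number of sites on which a rate depends. It does not cover a two-body Hamiltonian that couples one memory element to all sites. The lower bounds apply also to bounded rates, whereas the protocol (7) uses rates that diverge at the ends of each stage, with bounded fluxes.

We have not determined the optimum for every correlated distribution. For complete readout, it lies between $\mathbb E\lceil d(X)/k\rceil$ and the value (8) for the best predictor. Its value for the two-dimensional Ising model remains open, as does the optimum for partial readout of the Ising chain.

## Appendix A: Derivation of the main theorem

### 1. Scores and net currents

For $C\subseteq\mathcal X$, write $\langle u,g\rangle_C=\sum_{x\in C}u(x)g(x)$. We omit the subscript when $C=\mathcal X$.

A *score* assigns a real function $g_u$ to each vector $u\in\mathbb R_{\ge0}^{\mathcal X}$, with a bound that is uniform in $u$. It is *proper on $C$* if

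$$
\langle u,g_u\rangle_C\le\langle u,g_v\rangle_C\qquad\text{for all }u,v .
$$

This is the usual notion of a proper scoring rule; see, for example, Ref. [14]. If $g$ is proper on $\mathcal X$, its *potential* is

$$
V(u)=\langle u,g_u\rangle=\min_v\langle u,g_v\rangle .
$$

The last expression shows that $V$ is Lipschitz continuous and homogeneous of degree one.

A *$\Lambda$-cylinder* is a subset of $\mathcal X$ obtained by fixing the sites in $\Lambda$. We say that $g$ has *price $c$ on $\Lambda$* if, for every $\Lambda$-cylinder $C$, there is a score $g^C$, proper on $C$, such that

$$
0\le g_u(x)-g^C_u(x)\le c\qquad\text{for all }u\text{ and all }x\in C. \tag{A1}
$$

**Lemma A1.** *Let $g$ be proper on $\mathcal X$ and have price $c_e$ on $\Lambda_e$ for each channel $e$. Then*

$$
V(p^X)-\sum_yV\big(p_\tau(\cdot,y)\big)\le\sum_ec_e\,\mathcal L[e]. \tag{A2}
$$

*Proof.* Put $u_y(t)=p_t(\cdot,y)$. Both $u_y(t)$ and $V(u_y(t))$ are absolutely continuous. Fix a time $t$ at which all of these functions are differentiable and Eq. (3) holds.

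The function $t'\mapsto\langle u_y(t'),g_{u_y(t)}\rangle-V(u_y(t'))$ is nonnegative and vanishes at $t'=t$. Its derivative there is zero, so $dV(u_y)/dt=\langle\dot u_y,g_{u_y}\rangle$. Equation (3) gives

$$
\frac d{dt}\sum_yV(u_y)=\sum_e\big\langle J_e,\ g_{u_{e^+}}-g_{u_{e^-}}\big\rangle .
$$

Fix $e$, and write $u=u_{e^-}$ and $v=u_{e^+}$. On each $\Lambda_e$-cylinder $C$ the rates are constants $R^\pm$, and $J_e=R^+u-R^-v$. Since $g^C$ is proper on $C$,

$$
\langle J_e,g^C_v-g^C_u\rangle_C=R^+\langle u,g^C_v-g^C_u\rangle_C+R^-\langle v,g^C_u-g^C_v\rangle_C\ge0 .
$$

By (A1), the functions $g_v-g_u$ and $g_v^C-g_u^C$ differ by at most $c_e$ at each point of $C$. Therefore

$$
\langle J_e,g_v-g_u\rangle_C\ge-c_e\sum_{x\in C}|J_e(x)| .
$$

Sum over cylinders and channels, and integrate in time. At $t=0$, homogeneity gives $\sum_yV(u_y)=V(p^X)$. ∎

It matters that (A1) holds pointwise. This is what makes the error proportional to the net current.

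### 2. Scores from spaces of functions

Take a finite family of functions $\mathcal X\to\mathbb F$ that spans all such functions, and give each member a nonnegative weight. Let $\mathcal F_s$ be the span of the members of weight at most $s$.

For each $u$, list $\mathcal X$ in descending order of $u$, with a fixed rule for ties. For $x\in C\subseteq\mathcal X$, let $g^C_u(x)$ be the least $s$ such that some $\psi\in\mathcal F_s$ is nonzero at $x$ and vanishes at all earlier points of $C$. Put $g=g^{\mathcal X}$.

**Lemma A2.**

*(i) For every $C$, the score $g^C$ is proper on $C$.*

*(ii) For all $u$ and $s$, $\#\{x:g_u(x)\le s\}=\dim\mathcal F_s$.*

*(iii) If $\mathbf 1_C\,\mathcal F_s\subseteq\mathcal F_{s+c}$ for all $s$ and all $\Lambda$-cylinders $C$, then $g$ has price $c$ on $\Lambda$.*

*Proof.* For $B\subseteq C$, let $r_s(B)$ be the dimension of the space of restrictions of $\mathcal F_s$ to $B$. Add the points of $B$ one at a time, in the order defined by a vector $v$. The dimension increases by one at $x$ exactly when some $\psi\in\mathcal F_s$ is nonzero at $x$ and vanishes at the earlier points of $B$. Otherwise it is unchanged.

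This condition follows from $g^C_v(x)\le s$. The two are equivalent if $B$ is an initial segment of $C$ in the order of $v$. Hence

$$
\#\{x\in B:g^C_v(x)\le s\}\le r_s(B), \tag{A3}
$$

with equality for initial segments. Taking $B=C=\mathcal X$ proves (ii).

Let $B_\theta=\{x\in C:u(x)>\theta\}$. By (A3),

$$
\begin{aligned}
\langle u,g^C_v\rangle_C&=\int_0^\infty\!\!\int_0^\infty\#\{x\in B_\theta:g_v^C(x)>s\}\,ds\,d\theta\\
&\ge\int_0^\infty\!\!\int_0^\infty\big(|B_\theta|-r_s(B_\theta)\big)\,ds\,d\theta .
\end{aligned}
$$

The last expression does not depend on $v$. Equality holds for $v=u$, because every $B_\theta$ is then an initial segment. This proves (i).

For (iii), the inequality $g^C_u\le g_u$ holds because fewer zeros are required. Conversely, if $\psi\in\mathcal F_s$ is nonzero at $x\in C$ and vanishes at the earlier points of $C$, then $\mathbf 1_C\psi\in\mathcal F_{s+c}$ is nonzero at $x$ and vanishes at all earlier points. ∎

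Part (i) is the optimality of the greedy algorithm for a linear matroid [15]. For ordinary degree, $r_s$ is the Hilbert function, whose use in counting arguments is well established [12,16,17].

We will use the functions

$$
\chi_b(x)=\prod_{i:\,b_i\ne0}\mathbf 1[x_i=b_i],\qquad b\in\mathcal X .
$$

Write $\operatorname{supp}b=\{i:b_i\neq0\}$. On one site, the constant and the indicators of the nonzero states form a basis. Taking products shows that the $\chi_b$ with $\operatorname{supp}b\subseteq T$ form a basis of the functions that depend only on the sites in $T$. In particular, for a $\Lambda$-cylinder $C$,

$$
\mathbf 1_C\,\chi_b\in\operatorname{span}\{\chi_{b'}:\operatorname{supp}b'\subseteq\Lambda\cup\operatorname{supp}b\}. \tag{A4}
$$

### 3. Proof of Theorem 1

Take $\mathbb F=\mathbb R$, numbers $\lambda_1,\dots,\lambda_n\ge0$, and an injective function $\zeta:\mathcal X\to\mathbb R$. We apply Lemma A2 to the family

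$$
\zeta^{\,j-1}\chi_b\quad(1\le j\le q^n,\ b\in\mathcal X),\qquad\text{with weights}\quad\omega(j,b)=\ln j+\sum_{i\in\operatorname{supp}b}\lambda_i .
$$

By (A4), the resulting score has price $\sum_{i\in\Lambda}\lambda_i$ on every $\Lambda$. The right-hand side of (A2) is therefore $\sum_i\lambda_i\ell_i$.

*Upper bound on the final potential.* Let $x$ be the $j$th point in the order of $u$. The product of $\zeta-\zeta(x')$ over the earlier points $x'$ lies in $\mathcal F_{\ln j}$. It vanishes at those points and is nonzero at $x$. Hence $g_u(x)\le\ln j$. Since $j\,u(x)\le\sum_{x'}u(x')$, we obtain

$$
\sum_yV\big(p_\tau(\cdot,y)\big)\le\sum_{x,y}p_\tau(x,y)\ln\frac{p^Y_\tau(y)}{p_\tau(x,y)}=S(X|Y_\tau). \tag{A5}
$$

*Lower bound on the initial potential.* By Lemma A2(ii),

$$
\#\{x:g_u(x)\le s\}\le\#\{(j,b):\omega(j,b)\le s\}.
$$

Multiply by $e^{-s}$ and integrate over $s\ge0$. This gives

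$$
\sum_xe^{-g_u(x)}\le\sum_{j,b}e^{-\omega(j,b)}\le(1+n\ln q)\prod_i\big[1+(q-1)e^{-\lambda_i}\big].
$$

Gibbs' inequality states that $\langle p^X,g\rangle\ge S(p^X)-\ln\sum_xe^{-g(x)}$ for any function $g$. We apply it to $g_{p^X}$ and combine it with (A2) and (A5):

$$
I_\tau\le\sum_i\Big\{\lambda_i\ell_i+\ln\big[1+(q-1)e^{-\lambda_i}\big]\Big\}+\ln(1+n\ln q). \tag{A6}
$$

*Removal of the last term.* We use the standard tensor power argument. Run $M$ independent copies of the system and its memory. Together they form a measurement of $Mn$ sites with information gain $MI_\tau$.

A channel of the joint memory consists of a channel $e$ of one copy and a choice of memory states for the other copies. Its current is $J_e$ times the probabilities of the other copies. Summing over those copies shows that every copy of site $i$ has the original value $\ell_i$.

Apply (A6) to this measurement, with the same $\lambda_i$ in each copy, and divide by $M$. The last term becomes $M^{-1}\ln(1+Mn\ln q)$, which tends to zero as $M\to\infty$.

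Finally, differentiation in $\lambda$ gives

$$
\inf_{\lambda\ge0}\big\{\lambda\ell+\ln[1+(q-1)e^{-\lambda}]\big\}=\eta(\ell).
$$

This proves (5). Inequality (6) follows from $\sum_i\ell_i\le k\mathcal L$, because $\eta$ is concave and nondecreasing.

*Sharpness.* Let the sites be independent. Let site $i$ be $0$ with probability $1-\ell_i$ and otherwise uniform on the remaining states. Apply Proposition 1 with $Z=X$ and the constant guess $0$. The measurement has the prescribed $\ell_i$ and gains $S(p^X)=\sum_i\eta(\ell_i)$. Its integrated current is $\mathbb E\lceil N/k\rceil<\frac1k\sum_i\ell_i+1$. ∎

## Appendix B: Verification of the protocol

*Proof of Proposition 1.* Fix $x$, and hence $z$. The state $y$ is empty when the channel to $y$ starts to run, because the channels to its children run later.

Suppose that this channel is open and that its parent carries probability $\mu$. With the rates (7), the master equation is solved by the probabilities $\mu(1-s)$ at the parent and $\mu s$ at $y$. Indeed, the fluxes are then

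$$
A^+=\frac{\mu}{\tau_y(1-e^{-F})},\qquad A^-=\frac{\mu}{\tau_y(e^F-1)},
$$

so that $J=\mu/\tau_y$ and $A^+/A^-=e^F$. The solution is unique, since the difference $\delta$ of two solutions obeys $\dot\delta=-(R^++R^-)\delta$ and so $|\delta|$ cannot grow. An open channel therefore moves all the probability from the parent to $y$, at force $F$.

We show by induction that the memory is in $y^*=z^{[kl]}$ after level $l$ has been run. Assume that it is in $y'=z^{[k(l-1)]}$ when this level begins.

Let $y$ be a level-$l$ child of $y'$ that lexicographically precedes $y^*$. If $y^*=y'$, every child does so. Let $i$ be the first site at which $y$ and $y^*$ differ. Since the predicted letter ranks last, $i$ is a miss of $y$. Both strings agree with $y'$ through its first $k(l-1)$ misses, so the channel to $y$ senses $i$.

Before site $i$, the string $y^*$ has the same misses as $y$, and hence at most $kl-1$ of them. By the definition of $y^*$, this implies $z_i=y^*_i\ne y_i$. The channel to $y$ is therefore closed.

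If $y^*=y'$, the memory thus stays in place. Otherwise $y^*$ is a level-$l$ child of $y'$, and its channel is open. The memory moves to $y^*$, which no other channel of this level touches. This completes the induction.

The memory reaches $z$ through $\lceil N(z)/k\rceil$ channels, whose sensing sets partition the misses of $z$. This proves (8). Since every nonzero flux is driven at force $F$,

$$
\Sigma^{XY}_\tau=F\mathcal L,\qquad\tau\langle m\rangle_\tau=\mathcal L/F,\qquad\tau\langle a\rangle_\tau=\mathcal L\coth(F/2).
$$

The remaining claims follow. ∎

## Appendix C: The optimum for a given distribution

### 1. Proof of Theorem 2

*The envelope.* For $\pi_1\ge\dots\ge\pi_q$ and $1\le m\le q$, put

$$
w_m=\sum_{a>m}\pi_a,\qquad I_m=I_\pi(w_m).
$$

Then $I_m$ is the entropy of the variable obtained by merging the $m$ most probable states.

The map $\rho\mapsto|\rho|S(\rho/|\rho|)$, with $|\rho|=\sum_a\rho_a$, is concave on nonnegative vectors. Between consecutive points $w_m$, the term $(1-w)S(\tilde\pi_w)$ is this map evaluated along a line segment. Hence $I_\pi$ is convex on each of these intervals. It follows that $\hat I_\pi$ is the least nondecreasing concave function above the points $(w_m,I_m)$:

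$$
\hat I_\pi(w)=\inf_{\lambda\ge0}\Big\{\lambda w+\max_m(I_m-\lambda w_m)\Big\}. \tag{C1}
$$

*A truncated logarithmic score.* For $\lambda\ge0$ and $\rho\in\mathbb R^q_{\ge0}$, define

$$
H_\lambda(\rho)=\min_r\sum_a\rho_a\min(-\ln r_a,\lambda),
$$

where $r$ ranges over probability vectors. Choosing $r=\rho/|\rho|$ gives $H_\lambda(\rho)\le|\rho|S(\rho/|\rho|)$. We also have

$$
H_\lambda(\pi)\ge\min_m\big[S(\pi)-I_m+\lambda w_m\big]. \tag{C2}
$$

To see this, use the rearrangement inequality to choose a minimizer with $r_1\ge\dots\ge r_q$. The states with $-\ln r_a\le\lambda$ are then the first $m$, for some $m$. If $m\ge1$, Gibbs' inequality bounds their contribution below by $(1-w_m)S(\tilde\pi_{w_m})=S(\pi)-I_m$, and the other states contribute $\lambda w_m$. If $m=0$, the sum is $\lambda$, which is at least the $m=1$ term $\lambda w_1$.

*The lower bound.* Fix a site $i$, and write $X_{-i}$ for the other sites. A *line* is a set of $q$ configurations that differ only at $i$. For each $u$ and each line, choose a minimizer $r$ for the restriction of $u$ to that line, and put $g_u(x)=\min(-\ln r_{x_i},\lambda)$ on it.

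This score is proper on every union of lines. It has price $0$ on $\Lambda$ if $i\notin\Lambda$, by taking $g^C=g$. It has price $\lambda$ if $i\in\Lambda$, by taking $g^C=0$.

Independence gives $V(p^X)=H_\lambda(\pi^{(i)})$. The upper bound on $H_\lambda$ gives $\sum_yV(p_\tau(\cdot,y))\le S(X_i|X_{-i},Y_\tau)$. Lemma A1 therefore yields

$$
H_\lambda(\pi^{(i)})-S(X_i|X_{-i},Y_\tau)\le\lambda\ell_i .
$$

Using (C2) and optimizing $\lambda$ by (C1), we find

$$
S(X_i)-S(X_i|X_{-i},Y_\tau)\le\hat I_{\pi^{(i)}}(\ell_i).
$$

As in Han's inequality, the chain rule gives $S(X|Y_\tau)\ge\sum_iS(X_i|X_{-i},Y_\tau)$. Summing over $i$ proves (9). The lower bound in (10) follows from $\sum_i\ell_i\le k\mathcal L$.

*The upper bound.* A minimizer in the definition of $\mathcal W^*(I)$ is obtained by using the linear pieces of the functions $\hat I_{\pi^{(i)}}$ in decreasing order of slope. All sites except possibly one then lie at vertices. Move the exceptional site up to its next vertex. This adds less than one to the total and does not reduce the information.

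Each site now lies at one of its points $(w_m,I_m)$. Let $\phi_i$ merge the corresponding $m$ most probable states, and always guess the merged letter. Then $S(Z)\ge I$ and $\mathbb EN\le\mathcal W^*(I)+1$. Proposition 1 gives

$$
\mathcal L=\mathbb E\lceil N/k\rceil\le\frac{\mathbb EN+k-1}{k}\le\frac{\mathcal W^*(I)}k+1 .\qquad∎
$$

### 2. Proof of Theorem 3

We first recall a standard interpolation fact; see Ref. [17] for $q=2$.

**Lemma C1.** *Every function on a nonempty set $B\subseteq\mathcal X$ is the restriction of a function of degree at most $\log_2|B|$.*

*Proof.* We use induction on $|B|$, the case $|B|=1$ being clear. Choose a site $i$ that is not constant on $B$, and split $B$ into nonempty classes $B_a$ according to the value $a$ of $x_i$.

Interpolate the given function $\psi$ on a largest class $B_{a_0}$ by a function $\psi_0$ of degree at most $\log_2|B|$. Every other class has at most $|B|/2$ points. On it, $\psi-\psi_0$ agrees with some $\psi_a$ of degree at most $\log_2|B|-1$. Then $\psi_0+\sum_{a\ne a_0}\mathbf 1[x_i=a]\,\psi_a$ is the required function. ∎

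*The lower bound.* Apply Lemma A2 to the functions $\chi_b$ with weights $\lceil|\operatorname{supp}b|/k\rceil$. For integer $s$, the space $\mathcal F_s$ consists of the functions of degree at most $ks$. Hence $V(p^X)=\mathbb E\lceil d(X)/k\rceil$. By (A4), the score has price $1$ on every $\Lambda$ with $|\Lambda|\le k$.

If $x$ is the $j$th point in the order of $u$, Lemma C1 gives

$$
g_u(x)\le\big\lceil\lfloor\log_2j\rfloor/k\big\rceil\le\log_2j .
$$

As in (A5), the final potential is at most $S(X|Y_\tau)/\ln2$. Lemma A1 now gives (11).

*The exact value.* In case (a), relabel the states so that the chosen most probable configuration is $(0,\dots,0)$, and put $\xi=x$. In case (b), take $\mathbb F=\mathbb F_2$. The map $x\mapsto\xi$ is then invertible and affine. Affine substitutions do not raise the degree of a polynomial, so this map preserves degree.

In both cases we may work in the coordinates $\xi$. They are independent, each has $0$ as a most probable value, and $N(\xi)=|\operatorname{supp}\xi|$.

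Break ties in probability by increasing $N$. Any $\xi\ne b$ with $\chi_b(\xi)\ne0$ agrees with $b$ on $\operatorname{supp}b$ and has further nonzero entries. It is no more probable than $b$ and has larger $N$, so it comes later. Hence $d(b)\le N(b)$.

Now apply Lemma A2(ii) with weights $|\operatorname{supp}b|$. Since the $\chi_b$ are linearly independent, $\#\{b:d(b)\le s\}=\#\{b:N(b)\le s\}$ for every $s$. Together with $d\le N$, this forces $d=N$.

Inequality (11) with $I_\tau=S(p^X)$ thus gives $\mathcal L\ge\mathbb E\lceil N/k\rceil$. Proposition 1 attains this value with $Z=X$, using the guess $0$ in case (a) and the guess $c_i+\sum_{j<i}M_{ij}x_j \pmod 2$ in case (b). ∎
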